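# The delta method for the scaled Laplace transform inversion in nonlinear indirect models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on the half-line is estimated by applying a real Laplace inversion formula of order $\alpha$ to known continuous functions $\Psi_t$ of the values of an empirical Laplace transform. The formula amplifies errors exponentially in $\alpha$, so $\sqrt n$-consistency of its input does not give a polynomial rate. We assume that the $\Psi_t$ send all small smooth perturbations of the data distribution near the origin to Laplace transforms of uniformly polynomial growth. We prove that they are then locally restrictions of one holomorphic function. Consequently the delta method is valid with $\alpha$ growing as a power of $n$. A modified formula attains the weighted $L_2$-rate $n^{-\beta/(2\beta+2\kappa+1)}$ for smoothness $\beta$ above an explicit threshold, where $\kappa$ is determined by the assumption. This rate is minimax at nondegenerate interior points of a one-sample model. For nonparametric one-sample models with strictly monotone differentiable $\Psi_t$, and densities vanishing at most polynomially at the origin, the assumption holds if and only if the linearized estimate has polynomially growing variance.

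*Keywords:* Laplace transform inversion; Indirect models; Delta method; Asymptotic normality; Minimax rate

## 1. Introduction

The subject of this paper is the behavior of a real Laplace inversion formula whose input is a nonlinear function of an empirical Laplace transform. Elmagbri and Mnatsakanov [1] applied the formula of Mnatsakanov et al. [2] to directly observed data and obtained the mean squared error $O(n^{-4/5})$ with $\alpha\sim n^{2/5}$. They proposed to use the same formula in any indirect model that supplies a $\sqrt n$-consistent estimate of the Laplace transform, but left this case unstudied.

The difficulty is that the coefficients of the formula are exponentially large in $\alpha$, while linearizing the input leaves an error of order $1/n$. Unless that error cancels almost exactly, one must take $\alpha=O(\ln n)$. Remark 1 below shows that it need not cancel.

Logarithmic rates are what the general regularization theory of real inversion provides (Chauveau et al. [3], Mnatsakanov et al. [4]). Polynomial rates in nonlinear models have been obtained by other means. Buchmann and Grübel [5], Bøgsted and Pitts [6], and Hansen and Pitts [7] use convolution series specific to their models. Van Es et al. [8] and Belomestny et al. [9] invert the characteristic function of a random sum. The closest general result is that of den Boer and Mandjes [10]. They estimate a distribution function by integrating along a complex line, and they assume regularity of the nonlinear map on that line.

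Our aim is to find when the cancellation takes place, for relations that are given only at the real points $t\ln b$. There are three results.

* If the relation respects Laplace transforms in a neighborhood of the data distribution (condition $S(m,p)$ below), it extends holomorphically in both of its variables. Only continuity is assumed (Theorem 1).
* Under this condition the estimate of [1] obeys the delta method for $\alpha=o(n^{1/(2m+2)})$ (Theorem 3). Another linear combination of real values attains the rate $n^{-\beta/(2\beta+2\kappa+1)}$, where $\kappa=m+p\ge0$ and $\beta>\max(0,\frac12-p)$. There is a matching lower bound at nondegenerate interior points of one-sample models (Theorem 4).
* Under the assumptions on nonparametric one-sample models stated in Section 5, the condition is equivalent to polynomial growth of the variance of the linearized estimate (Theorem 6). Thus in these models the delta method holds for a polynomial range of $\alpha$ whenever it predicts a polynomial rate.

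Theorem 1 is related to the theorems on functions that operate on Fourier transforms [11] and on moment sequences [12,13]. Those concern one function acting on a whole algebra or cone. Here the function varies with $t$, the hypothesis is local, and we need the size of the domain of holomorphy. We also use three classical devices: Rice's integral for finite differences [14], interpolation of Carleman type [15], and Hausdorff's sums [17].

Section 2 contains the notation. The extension theorem is proved in Section 3, the limit theorem and the rates in Section 4, and the equivalences in Section 5. Examples are given in Section 6, and the scope of the results is discussed in Section 7.

## 2. Some preliminaries and notations

Fix $b>1$ and put $c=\ln b$. The points $ct$, $t=1,2,\dots$, are called *nodes*. For a signed measure or a function $\mu$ on $\mathbb R_+=[0,\infty)$ write $\mathscr L_\mu(s)=\int e^{-sx}d\mu(x)$. For vectors, $|\cdot|$ is the maximum norm. The positive constants $C$ and $c_1$ may change from line to line.

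We observe $n$ independent copies of a vector $(W_j,Y_j)_{j\le d}$ with $Y_j\ge0$ and $EW_j^2<\infty$. Put $G_j(y)=E[W_j1\{Y_j\le y\}]$ and $G=(G_1,\dots,G_d)$, and let $\widehat G$ be the empirical version of $G$. The *one-sample case* is $d=1$, $W_1=1$.

The distribution $F$ of interest has density $f$ and satisfies

$$\mathscr L_F(ct)=\Psi_t(\mathscr L_G(ct)),\qquad t=1,2,\dots\tag{1}$$

The known continuous functions $\Psi_t:\mathbb R^d\to\mathbb R$ are called the *link*. A link defined only near $\mathscr L_G(ct)$, such as a ratio, is extended continuously.

With the normalization of [1, formula (4)], the inversion of a sequence $L=(L_t)$ is

$$(\mathscr B_\alpha^{-1}L)(x)=\sum_{t=k}^\alpha a_tL_t,\qquad a_t=(-1)^{t-k}ck\binom\alpha k\binom{\alpha-k}{t-k},\qquad k=[\alpha b^{-x}].\tag{2}$$

Let $f_\alpha$ be the inversion of $(\mathscr L_F(ct))$. The plug-in estimate is

$$\tilde f_\alpha=\mathscr B_\alpha^{-1}\tilde{\mathscr L},\qquad \tilde{\mathscr L}_t=\Psi_t(\mathscr L_{\widehat G}(ct)).$$

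For a differentiable link put

$$\phi_j(y)=\sum_{t=k}^\alpha a_t\,\partial_j\Psi_t(\mathscr L_G(ct))\,e^{-cty},\qquad \zeta=\sum_jW_j\phi_j(Y_j),\qquad v_\alpha(x)=\operatorname{var}\zeta .\tag{3}$$

For fixed $\alpha$, the ordinary delta method gives $\sqrt n(\tilde f_\alpha(x)-f_\alpha(x))\to N(0,v_\alpha(x))$.

**Remark 1.** Let $G=F$ be exponential and $\Psi_t(z)=z+(-1)^t(z-\mathscr L_F(ct))^2$. Then $\tilde{\mathscr L}_t$ differs from the empirical transform by $O_P(1/n)$, uniformly in $t$. All the quadratic terms enter (2) with the same sign. For fixed $x>0$ their contribution has mean absolute value at least $c_12^{\alpha-k}/n$. So $\sqrt n$-consistency and smoothness of each $\Psi_t$ are not enough.

For an integer $m\ge0$ and $0<\delta\le1$ let

$$\mathcal K(m,\delta)=\Big\{h\in C_c^\infty(0,\delta):\ h\text{ real},\ \int h=0,\ \|h^{(m)}\|_\infty<\delta\Big\}.$$

We write $G+h$ for the measure $G(dy)+h(y)dy$.

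**Condition $S(m,p)$,** $p\in\mathbb R$. There are $\delta,\sigma_0,M>0$ such that for every $h\in\mathcal K(m,\delta)^d$ some holomorphic function $U_h$ on $\{\Re s>\sigma_0\}$ satisfies

$$|U_h(s)|\le M|s|^p,\qquad U_h(ct)=\Psi_t(\mathscr L_{G+h}(ct))-\Psi_t(\mathscr L_G(ct))\quad(ct>\sigma_0).$$

Holomorphic functions of polynomial growth are the Laplace transforms of generalized functions of finite order. So the condition says that the link still produces a Laplace transform after a small perturbation of $G$.

In the one-sample case, a *model* is a set of distributions, each related by (1) to some distribution. We call $G$ an *interior point of order $m$* if the model contains $G+\mathcal K(m,\delta)$ for some $\delta$. At such a point $S(m,0)$ holds with $M=2$, whatever the link is.

We repeatedly use the following *uniqueness property*: a holomorphic function of polynomial growth on a right half-plane that vanishes at its nodes is zero. Indeed, it becomes bounded after division by a power of $s$, and the nodes violate the Blaschke condition.

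## 3. Holomorphic extension of the link

Put $r_0(s)=|s|^{-m}/\Re s$.

**Theorem 1.** *Condition $S(m,p)$ holds if and only if there are $\sigma_1,\eta,C>0$ and a holomorphic function $\Phi$ on*

$$\{(s,w)\in\mathbb C\times\mathbb C^d:\ \Re s>\sigma_1,\ |w|<r(s)\},\qquad r(s)=\eta r_0(s),$$

*such that $|\Phi(s,w)|\le C|s|^p$ and*

$$\Phi(ct,w)=\Psi_t(\mathscr L_G(ct)+w)-\Psi_t(\mathscr L_G(ct))\tag{4}$$

*whenever $ct>\sigma_1$, $w\in\mathbb R^d$ and $|w|<r(ct)$. Given $S(m,p)$, one can take $\sigma_1=2\sigma_0$, with $\eta$ and $C$ depending only on $m,p,d,\delta,\sigma_0,M$.*

The proof needs to know which values the transforms of the perturbations take. Write $\mathcal K=\mathcal K(m,\delta)$ and $\Omega_s=\{\mathscr L_h(s):h\in\mathcal K\}$.

**Lemma 2.** *There is $\eta_0\in(0,1]$ such that the following holds for $s=\sigma+i\xi$ with $\sigma>\sigma_0$.*

*(i) Every $w\in\Omega_s$ satisfies $|w|<\delta r_0(s)$.*

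*(ii) If $\xi\neq0$, then $\Omega_s$ is open and convex, and contains the disc $|w|<\rho(s):=\eta_0r_0(s)\xi^2/|s|^2$.*

*(iii) If $\xi=0$, then $\Omega_s$ contains the real interval $|w|<\eta_0r_0(s)$.*

**Proof of Lemma 2.** Part (i) follows from $\mathscr L_h(s)=s^{-m}\mathscr L_{h^{(m)}}(s)$.

Choose $\chi_0\in C_c^\infty(0,\delta\sigma_0)$ such that $\chi_0(u)e^{-u}$ is a probability density, with characteristic function $\varphi$. For real $\theta$ put $\chi(y)=\chi_0(\sigma y)\cos(\xi y-\theta)$. Then $\|\chi^{(m+1)}\|_\infty\le C|s|^{m+1}$. Hence $h=\epsilon|s|^{-m-1}\chi'$ belongs to $\mathcal K$ for a small fixed $\epsilon$, and $\mathscr L_h(s)=\epsilon|s|^{-m-1}s\mathscr L_\chi(s)$. Moreover,

$$\Re\big(e^{i\theta}\mathscr L_\chi(s)\big)=\int\chi_0(\sigma y)e^{-\sigma y}\cos^2(\xi y-\theta)\,dy\ge\frac{1-|\varphi(2\xi/\sigma)|}{2\sigma}\ge\frac{c_1\xi^2}{\sigma|s|^2}.$$

Thus the support function of the convex set $\Omega_s$ is at least $\rho(s)$ in every direction, which gives the disc in (ii). The set is open because $h+\epsilon'\mathcal K\subset\mathcal K$ for each $h\in\mathcal K$ and small $\epsilon'$. For (iii) take $\xi=\theta=0$, so that $\mathscr L_h(s)=\epsilon r_0(s)$. □

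**Proof of Theorem 1.** If $\Phi$ exists, take $\delta<\eta$ and $U_h(s)=\Phi(s,\mathscr L_h(s))$. Conversely, assume $S(m,p)$.

*Step 1: the Cauchy–Riemann equations.* Fix a non-real $s$ with $\Re s>\sigma_0$. We claim that

$$U_h(s)=\Phi_s(\mathscr L_h(s)),\qquad h\in\mathcal K^d,\tag{5}$$

for a holomorphic function $\Phi_s$ on $\Omega_s^d$.

Let $E$ be a finite-dimensional subspace of the real span of $\mathcal K$ that is mapped onto $\mathbb C$ by $h\mapsto\mathscr L_h(s)$. Choose a basis $e_1,\dots,e_N$ whose images are $1,i,0,\dots,0$. For a real matrix $u=(u_{jl})$ put

$$h_u=\Big(\sum_lu_{jl}e_l\Big)_{j\le d},\qquad V(z,u)=U_{h_u}(z).$$

Here $u$ ranges over the open convex set $O=\{u:h_u\in\mathcal K^d\}$. The function $V$ is jointly continuous. Indeed, if $u_n\to u$, then $V(\cdot,u_n)$ is a normal family, and every limit agrees with $V(\cdot,u)$ at the nodes.

Consider the vector fields

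$$X_{jl}(z)=\mathscr L_{e_l}(z)\frac{\partial}{\partial u_{j1}}-\mathscr L_{e_1}(z)\frac{\partial}{\partial u_{jl}},\qquad l\ge2.$$

If $z$ is a node, they are real, and $V(z,u)$ depends only on $\mathscr L_{h_u}(z)$, which is constant along them. So for every $\varphi\in C_c^\infty(O)$ the function

$$z\mapsto\int_OV(z,u)\,X_{jl}(z)\varphi(u)\,du$$

vanishes at the nodes. It is holomorphic and of polynomial growth, and hence vanishes identically. At $z=s$ this gives, in the sense of distributions,

$$\Big(\frac{\partial}{\partial u_{j1}}+i\frac{\partial}{\partial u_{j2}}\Big)V(s,\cdot)=0,\qquad \frac{\partial}{\partial u_{jl}}V(s,\cdot)=0\quad(l\ge3).$$

Since $O$ is convex, $V(s,u)$ depends only on $w=(u_{j1}+iu_{j2})_j=\mathscr L_{h_u}(s)$. By Weyl's lemma it is holomorphic in $w$. Any two elements of $\mathcal K^d$ lie in a common $E^d$, so (5) follows. Also $|\Phi_s|\le M|s|^p$.

*Step 2: difference quotients.* Choose $h_0=\chi'\in\mathcal K$, where $\chi\in C_c^\infty(0,\delta)$ is nonnegative and nonzero. Then $\ell=\mathscr L_{h_0}$ has no positive real zero. For a multi-index $\gamma$ of total degree $N\ge1$ and $0<\epsilon<1/N$ put

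$$D_{\gamma,\epsilon}(s)=\frac1{\gamma!\,(\epsilon\ell(s))^N}\sum_{\nu\le\gamma}(-1)^{N-\sum_j\nu_j}\binom\gamma\nu U_{\epsilon h_0\nu}(s).$$

This function is meromorphic on $\{\Re s>\sigma_0\}$. Let $s$ be non-real with $\ell(s)\ne0$. By (5), $D_{\gamma,\epsilon}(s)$ is a divided difference of $\Phi_s$, and it tends to $\partial^\gamma\Phi_s(0)/\gamma!$ as $\epsilon\to0$. Furthermore,

$$|D_{\gamma,\epsilon}(s)|\le M|s|^p\big(4ed/\rho(s)\big)^N.\tag{6}$$

If $N\epsilon|\ell(s)|\le\rho(s)/2$, the divided difference is an average of $\partial^\gamma\Phi_s/\gamma!$ over points with $|w|\le\rho(s)/2$, and Cauchy's inequality gives (6). Otherwise, bound the sum by $2^NM|s|^p$ and use $N^N\le(ed)^N\gamma!$.

The zeros of $\ell$ are non-real, so (6) shows that they are removable singularities of $D_{\gamma,\epsilon}$.

*Step 3: crossing the real axis.* Let $\Re s>2\sigma_0$, with $s$ real or not. On the circle $|z-s|=\Re s/2$ we have $|z|\asymp|s|$ and $\Re z\asymp\Re s$. The mean of $\ln|\xi+a\sin\theta|$ over $\theta$ is at least $\ln(\max(|\xi|,a)/2)$. Hence the mean of $\ln(|z|/|\Im z|)$ over this circle is bounded by an absolute constant. Subharmonicity of $\ln|D_{\gamma,\epsilon}|$ and (6) now give

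$$|D_{\gamma,\epsilon}(s)|\le C|s|^p\big(C_1/r_0(s)\big)^N,\tag{7}$$

with $C$ and $C_1\ge1$ independent of $\gamma$ and $\epsilon$. By Vitali's theorem, $D_{\gamma,\epsilon}$ converges on $\{\Re s>2\sigma_0\}$ to a holomorphic function $A_\gamma$ that satisfies (7).

*Step 4: summation.* Put $\eta_1=1/(2C_1)$ and $\Phi(s,w)=\sum_{\gamma\ne0}A_\gamma(s)w^\gamma$. This function is holomorphic and $O(|s|^p)$ for $|w|<\eta_1r_0(s)$.

For non-real $s$ with $\ell(s)\ne0$, the functions $\Phi(s,\cdot)$ and $\Phi_s$ have the same Taylor series at $0$, since $U_0=0$. They therefore agree on the convex open set $(\eta_1\Omega_s)^d$. So for $h\in(\eta_1\mathcal K)^d$ we have $U_h(s)=\Phi(s,\mathscr L_h(s))$ on a dense set of $s$, and by continuity on the whole half-plane. Taking $s=ct$ and using Lemma 2(iii), we obtain (4) with $\eta=\eta_0\eta_1$. □

## 4. Asymptotic normality and optimal rates

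Throughout this section we assume (1) and $S(m,p)$, with

$$\kappa=m+p\ge0.$$

Put $\psi(s)=\nabla_w\Phi(s,0)$. By Cauchy's inequality, $|\psi(s)|\le C|s|^\kappa\Re s$. By (4), the derivatives in (3) exist for $ct>\sigma_1$ and equal $\psi_j(ct)$.

**Theorem 3.** *Fix $x>0$, and let $\alpha\to\infty$ with $\alpha^{2m+2}/n\to0$.*

*(i) If $\zeta_i$ is the value of $\zeta$ at the $i$th observation, then*

$$\tilde f_\alpha(x)-f_\alpha(x)=\frac1n\sum_{i=1}^n(\zeta_i-E\zeta)+O_P\Big(\frac{\alpha^{(\kappa+m+1)/2}}n\Big).\tag{8}$$

*Here $v_\alpha(x)=O(\alpha^{\kappa+1})$. In the one-sample case with a bounded density, $v_\alpha(x)=O(\alpha^{\kappa+1/2})$. If $f''$ is bounded, then $f_\alpha(x)-f(x)=O(1/\alpha)$.*

*(ii) If the $W_j$ are bounded and $v_\alpha(x)\ge c_1\alpha^{\kappa+1/2}$, then*

$$\sqrt{n/v_\alpha(x)}\,\big(\tilde f_\alpha(x)-f_\alpha(x)\big)\to N(0,1)\quad\text{in distribution}.$$

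*(iii) In the one-sample case, let $G$ have a bounded density $g$ that is continuous and positive at $x$. Suppose that $\psi(\sigma+i\xi)/(i\xi)^\kappa\to\psi_\infty\ne0$ as $|\xi|\to\infty$, for some $\sigma>\sigma_1$. Then (ii) applies, and*

$$v_\alpha(x)\sim\frac{|\psi_\infty|^2g(x)\,\Gamma(\kappa+\frac12)}{2\pi}\Big(\frac{\alpha\ln^2b}{b^x-1}\Big)^{\kappa+1/2}.\tag{9}$$

In particular, at every interior point of order $0$ with $g$ and $f''$ bounded, the choice $\alpha\sim n^{2/5}$ gives $\tilde f_\alpha(x)-f(x)=O_P(n^{-2/5})$, as for direct data. For $\Psi_t(z)=z$, formula (9) gives one half of the variance constant printed in [1, formula (27)].

To exploit more smoothness we change the coefficients in (2). Let $\beta>\max(0,\frac12-p)$. Choose $\epsilon>0$, $\lambda\ge1$ and an integer $t_0>\sigma_1/c$ such that

$$(1+2\epsilon)(2m+2)<2\beta+2\kappa+1,\qquad \epsilon\lambda\ge2\beta+1+2(1+2\epsilon)(1+|p|).\tag{10}$$

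Put $\sigma=c(t_0+\lambda)$, $T=n^{1/(2\beta+2\kappa+1)}$, $\alpha=\lceil T^{1+2\epsilon}\rceil$ and $N=\alpha-t_0$. Define

$$B(z)=e^z\prod_{j=1}^N\frac{j-z}{j+z},\qquad \Pi(z)=\sum_{j=1}^N\frac{B(z)}{B'(j)(z-j)}\,\tilde{\mathscr L}_{t_0+j}.$$

Take a real $K\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$, and let $\widehat K(v)=\int K(u)e^{ivu}du$. The modified estimate is

$$\check f(x)=\frac1{2\pi}\int_{|\xi|\le T^{1+\epsilon}}e^{(\sigma+i\xi)x}\,\widehat K(\xi/T)\,\Pi(\lambda+i\xi/c)\,d\xi,\qquad x\ge0.\tag{11}$$

Like (2), it is a linear combination of the real numbers $\tilde{\mathscr L}_t$, $t\le\alpha$. Its coefficients depend on the model only through the tuning constants.

Write $\|f\|_\sigma$ for the norm of $e^{-\sigma x}f(x)$ in $L_2(\mathbb R_+)$. Write $\|f\|_{\sigma,\beta}$ for the least norm of an extension of this function in the Sobolev space $H^\beta(\mathbb R)$. No boundary condition is imposed, so $f(0)>0$ is allowed.

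**Theorem 4.** *Let $\beta>\max(0,\frac12-p)$, let $\sigma$ be as above, and let $\|f\|_{\sigma,\beta}<Q$.*

*(i) We have*

$$\|\check f-f\|_\sigma=O_P\big(n^{-\beta/(2\beta+2\kappa+1)}\big).$$

*The bound is uniform over all links and distributions with given $Q$, given constants in $S(m,p)$ and a given bound on the $EW_j^2$.*

*(ii) In the one-sample case, suppose also that $G$ is an interior point of order $m$ and that $|\psi(\sigma+i\xi)|\ge c_1|\xi|^\kappa$ for large $|\xi|$. For small $\delta$, let $\mathcal M$ be the set of those $G+h$, $h\in\mathcal K(m,\delta/2)$, whose related distribution $F_h$ has a density with $\|f_h\|_{\sigma,\beta}<Q$. Then (i) holds uniformly on $\mathcal M$, and for some $c_2>0$*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{G+h\in\mathcal M}P_{G+h}\big\{\|\hat f-f_h\|_\sigma\ge c_2n^{-\beta/(2\beta+2\kappa+1)}\big\}>0,$$

*where the infimum is over all estimates based on the full sample.*

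Both theorems rest on the next lemma. Put $w_n=\mathscr L_{\widehat G}-\mathscr L_G$ and

$$\Delta_n=\max_j\sup_y|\widehat G_j(y)-G_j(y)|,\qquad \mathcal A_n=\{\Delta_n\le\tfrac12\eta(5c\alpha)^{-m-1}\}.$$

**Lemma 5.** *We have $E\Delta_n^2\le C/n$, $E|w_n(s)|^2\le C/n$ and $P(\mathcal A_n^c)\le C\alpha^{2m+2}/n$. On $\mathcal A_n$ the function*

$$\tilde{\mathscr L}(s)=\mathscr L_F(s)+\Phi(s,w_n(s))$$

*is holomorphic on $D_\alpha=\{\Re s>\sigma_1,\ |s|<5c\alpha\}$ and takes the values $\tilde{\mathscr L}_t$ at the nodes. There $\varepsilon_n(s):=|w_n(s)|/r(s)\le\min(\frac12,C|s|^{m+1}\Delta_n)$, and*

$$|\tilde{\mathscr L}-\mathscr L_F|\le C|s|^p\varepsilon_n,\qquad |\tilde{\mathscr L}-\mathscr L_F-\psi\cdot w_n|\le C|s|^p\varepsilon_n^2.\tag{12}$$

**Proof of Lemma 5.** Symmetrize, order the observations by $Y_j$, and apply Doob's inequality conditionally on the data. This gives $E\Delta_n^2\le16\sum_jEW_j^2/n$, and hence the bound on $P(\mathcal A_n^c)$. The bound on $E|w_n(s)|^2$ is the variance bound for a sample mean. Next,

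$$w_n(s)=s\int_0^\infty e^{-sy}(\widehat G-G)(y)\,dy,$$

so $|w_n(s)|\le|s|\Delta_n/\Re s$. This proves the bound on $\varepsilon_n$. The remaining assertions follow from (4) and Cauchy's inequalities. □

**Proof of Theorem 3.** The function

$$\sum_ta_te^{-cty}=ck\binom\alpha ke^{-cky}(1-e^{-cy})^{\alpha-k}$$

is the density of a positive random variable $Z$, and $f_\alpha(x)=Ef(Z)$. By the beta integral, the moment generating function of $Z$ is

$$R(s)=\sum_{t=k}^\alpha\frac{a_t}{ct-s}=\prod_{t=k}^\alpha\frac{ct}{ct-s}.$$

Its mean and variance are

$$\mu=\sum_{t=k}^\alpha\frac1{ct}=x+O(1/\alpha),\qquad \tau^2=\sum_{t=k}^\alpha\frac1{(ct)^2}\sim\frac{b^x-1}{c^2\alpha}.$$

Taylor's formula gives the assertion about the bias.

Fix $\sigma>\sigma_1$ and consider the rectangle $\mathcal R=\{\sigma\le\Re s\le3c\alpha,\ |\Im s|\le3c\alpha\}\subset D_\alpha$. For large $\alpha$ it contains all the poles of $R$. The product has at least $(1-b^{-x})\alpha$ factors. On the top, bottom and right sides each factor has modulus at most $1/2$. On the left side,

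$$|R(\sigma+i\xi)|\le R(\sigma)\Big(1+\frac{\xi^2}{c^2\alpha^2}\Big)^{-(\alpha-k+1)/2}\le Ce^{-c_1\xi^2/\alpha}.\tag{13}$$

By the residue theorem, every $U$ holomorphic near $\mathcal R$ therefore satisfies

$$\sum_ta_tU(ct)=\frac1{2\pi}\int_{-3c\alpha}^{3c\alpha}(UR)(\sigma+i\xi)\,d\xi+O\Big(e^{-c_1\alpha}\max_{\mathcal R}|U|\Big).\tag{14}$$

On $\mathcal A_n$ take $U=\tilde{\mathscr L}-\mathscr L_F-\psi\cdot w_n$. The left side of (14) is then the remainder in (8). By (12) and (13), its modulus is at most

$$C\int|\sigma+i\xi|^{\kappa+m}|w_n(\sigma+i\xi)|^2e^{-c_1\xi^2/\alpha}d\xi+Ce^{-c_1\alpha}\alpha^{\kappa+m+2}\Delta_n^2.$$

This has expectation $O(\alpha^{(\kappa+m+1)/2}/n)$. Since $P(\mathcal A_n)\to1$, (8) follows.

Next take $U(s)=\psi_j(s)e^{-sy}$ in (14). Uniformly in $y\ge0$,

$$\phi_j(y)=e^{-\sigma y}\phi_j^0(y)+O(e^{-c_1\alpha}),\qquad \phi_j^0(y)=\frac1{2\pi}\int_{-3c\alpha}^{3c\alpha}(\psi_jR)(\sigma+i\xi)e^{-i\xi y}d\xi.$$

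By (13) and Plancherel's identity, $\|\phi_j^0\|_\infty\le C\alpha^{(\kappa+1)/2}$ and $\|\phi_j^0\|_2^2\le C\alpha^{\kappa+1/2}$. These give the two variance bounds in (i).

In (ii) we have $|\zeta|\le C\alpha^{(\kappa+1)/2}=o(\sqrt{nv_\alpha(x)})$, so Lindeberg's condition holds. The remainder in (8), divided by $\sqrt{v_\alpha(x)/n}$, is $O_P(\alpha^{m/2+1/4}/\sqrt n)=o_P(1)$.

For (iii), note that $\ln R(s)=\mu s+\tau^2s^2/2+O(|s|^3/\alpha^2)$ when $|s|\le ck/2$. Hence

$$R(\sigma+iv/\tau)e^{-iv\mu/\tau}\to e^{\sigma x-v^2/2}$$

for each real $v$. By (13), dominated convergence and Plancherel's identity,

$$\tau^{\kappa+1}\phi_1^0(\mu+\tau u)\to\frac{\psi_\infty e^{\sigma x}}{2\pi}\int(iv)^\kappa e^{-v^2/2-ivu}dv\quad\text{in }L_2(du).$$

The squared norm of the limit is $|\psi_\infty|^2e^{2\sigma x}\Gamma(\kappa+\frac12)/(2\pi)$. Since $g(y)e^{-2\sigma y}$ is bounded and continuous at $x$, the second moment $E\phi_1^2(Y_1)$ is asymptotic to the right side of (9). Finally, $\tau^{\kappa+1/2}\phi_1^0$ is bounded in $L_2$ and concentrates at $x$, so it tends weakly to zero. Thus $(E\phi_1(Y_1))^2=o(\tau^{-2\kappa-1})$. □

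**Proof of Theorem 4.** (i) By (10), $P(\mathcal A_n)\to1$, and we work on $\mathcal A_n$. Let $\Gamma$ be the boundary of the half-disc $\{\Re z\ge0,\ |z|\le3N\}$. On its diameter $|B|=1$. On its arc,

$$\sum_{j=1}^N\ln\Big|\frac{j+z}{j-z}\Big|\le\sum_{j=1}^N\frac{2j\,\Re z}{|z-j|^2}\le\Re z.$$

Hence $|B|\ge1$ on $\Gamma$. If $\Re z=\lambda$ and $j\ge|z|$, then $|(j-z)/(j+z)|^2\le1-\lambda/j$. Therefore

$$|B(z)|\le e^\lambda\big((1+|z|)/N\big)^{\lambda/2}.$$

The function $U(z)=\tilde{\mathscr L}(c(t_0+z))$ is holomorphic near the half-disc and is $O(\alpha^{|p|})$ there. By the residue theorem,

$$U(z)-\Pi(z)=\frac{B(z)}{2\pi i}\oint_\Gamma\frac{U(z')\,dz'}{B(z')(z'-z)}.$$

For $z=\lambda+i\xi/c$ with $|\xi|\le T^{1+\epsilon}$, this is $O(\alpha^{1+|p|}T^{-\epsilon\lambda/2})$, which is $O(T^{-\beta-1/2})$ by (10).

We now make three replacements in (11) and estimate each in $\|\cdot\|_\sigma$ by Plancherel's identity. First, replacing $\Pi(\lambda+i\xi/c)$ by $\tilde{\mathscr L}(\sigma+i\xi)$ costs $O(T^{-\beta})$. Second, by (12), the squared cost of replacing $\tilde{\mathscr L}$ by $\mathscr L_F$ is at most

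$$C\int|\widehat K(\xi/T)|^2|\sigma+i\xi|^{2\kappa}|w_n(\sigma+i\xi)|^2d\xi,$$

whose expectation is $O(T^{2\kappa+1}/n)=O(T^{-2\beta})$. Third, extending the integral to all real $\xi$ costs $O(T^{-\beta})$, because $\widehat K$ decreases rapidly.

The resulting function is $e^{\sigma x}\int K(u)f^\sigma(x+u/T)\,du$, where $f^\sigma(x)=e^{-\sigma x}f(x)$. For $x\ge0$ it is unchanged if $f^\sigma$ is replaced by an extension in $H^\beta(\mathbb R)$. As $|\widehat K(v)-1|\le C|v|^\beta$, its distance from $f$ is $O(QT^{-\beta})$. All the constants have the stated uniformity.

(ii) Condition $S(m,p)$ holds at each point of $\mathcal M$ with constants $\delta/2,\sigma_0,2M$. So (i) is uniform on $\mathcal M$.

Since $G$ is an interior point, $G(dy)\ge c_1dy$ on some interval $I\subset(0,\delta/2)$. Fix a nonzero real $h_*\in C_c^\infty(0,1)$ with integral zero. For small $a>0$ put

$$h_\omega(y)=aT^{-\beta-\kappa}\sum_{j=1}^J\omega_jh_*(T(y-y_j)),\qquad \omega\in\{0,1\}^J,$$

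where $J\asymp T$ and the summands have disjoint supports in $I$. Then $\|h_\omega^{(m)}\|_\infty=O(T^{-\beta-p})\to0$, so $|\mathscr L_{h_\omega}(s)|/r(s)\to0$ uniformly. By uniqueness, $\mathscr L_{F_h}-\mathscr L_F=\Phi(\cdot,\mathscr L_h)$ for $h=h_\omega$. Cauchy's inequalities give, for two such perturbations and uniformly on $\Re s=\sigma$,

$$\mathscr L_{F_h}(s)-\mathscr L_{F_{h'}}(s)=\big(\psi(s)+o(1)|s|^\kappa\big)\mathscr L_{h-h'}(s).\tag{15}$$

On this line, $\int|s|^{2l}|\mathscr L_{h_\omega}(s)|^2d\xi\le Ca^2T^{2(l-\beta-\kappa)}$ for integers $l\ge0$, and by Hölder's inequality for all $l\ge0$. Take $l=\beta+\kappa$ and $h'=0$. It follows that $F_{h_\omega}$ has a density with $\|f_{h_\omega}-f\|_{\sigma,\beta}\le Ca$. Thus $G+h_\omega\in\mathcal M$ for small $a$ and large $n$.

Let $u=h_\omega-h_{\omega'}$. Its primitive has $L_2$-norm at most $C\|u\|_2/T$. Hence, for a small fixed $\theta>0$, the range $|\xi|\le\theta T$ carries at most half of $\int|\mathscr L_u(\sigma+i\xi)|^2d\xi\asymp\|u\|_2^2$. By (15),

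$$\|f_{h_\omega}-f_{h_{\omega'}}\|_\sigma\ge c_1T^\kappa\|u\|_2.$$

The Varshamov–Gilbert bound provides, besides $\omega=0$, at least $2^{J/8}$ vectors with all Hamming distances at least $J/8$. Their densities are $c_1aT^{-\beta}$ apart. The Kullback–Leibler divergence of $(G+h_\omega)^{\otimes n}$ from $G^{\otimes n}$ is at most $Cn\|h_\omega\|_2^2\le Ca^2T$. For small $a$ this is less than one sixteenth of the logarithm of the number of alternatives. Fano's method [16, Theorem 2.5] then bounds the maximal error probability of every test away from zero, which proves (ii). □

## 5. Necessary and sufficient conditions

Condition $S(m,p)$ perturbs the distribution of the data. A statistical model is usually specified in the other direction, by saying which data each density $f$ produces. We now show that for such models the condition can be read from the variance (3) at the true distribution.

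Consider the one-sample case. Assume (1) and the following, for some integers $m_0,m_1\ge0$ and some $\delta_0\in(0,1]$.

**(N1)** Each $\Psi_t$ is strictly monotone on $[0,1]$ and has a derivative $\psi_t$ at $\mathscr L_G(ct)$.

**(N2)** For every $h\in\mathcal K(m_0,\delta_0)$ there is a distribution $G_h$ with $\mathscr L_{F+h}(ct)=\Psi_t(\mathscr L_{G_h}(ct))$ for all $t$.

**(N3)** $G(dy)\ge\delta_0y^{m_1}dy$ on $(0,\delta_0)$.

Assumption (N2) holds whenever the model admits all densities and $f(x)\ge\delta_0x^{m_0}$ on $(0,\delta_0)$. By (N3), $|h(y)|dy\le G(dy)$ for $h\in\mathcal K(m_1,\delta_0)$, so that $G+h$ is a distribution. For integers $\alpha>j\ge1$ put

$$I_{\alpha,j}(\varphi)=\int_0^{\log_b(\alpha/j)}b^{-jx}|\varphi(x)|\,dx.$$

**Theorem 6.** *Under (N1)–(N3) the following are equivalent.*

*(a) $I_{\alpha,j}(\sqrt{v_\alpha})=O(\alpha^q)$ for some $j$ and $q$.*

*(b) For some $\kappa\ge0$ there is a holomorphic function $\psi$ on a right half-plane with $|\psi(s)|\le C|s|^\kappa$ and $\psi(ct)=\psi_t$ at its nodes.*

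*(c) Condition $S(m,p)$ holds for some $m$ and $p$.*

*(d) There are $j$, $M$, $m\ge m_1$ and $\delta\le\delta_0$ such that, for each $h\in\mathcal K(m,\delta)$, some sequence $\alpha_n\to\infty$ satisfies*

$$\limsup_{n\to\infty}P_{G+h}\{I_{\alpha_n,j}(\tilde f_{\alpha_n})\le M\}>0.$$

*Moreover, (b) implies $S(m,\kappa-m)$ with $m=\lceil2\kappa\rceil+2m_0+1$. Hence Theorem 3 applies, and Theorem 4(i) applies for $\beta>m-\kappa+\frac12$, with the same $\kappa$.*

The proof uses a version of Hausdorff's moment criterion that allows polynomial growth. Fix $j$. For a sequence $L$, define a linear functional on polynomials by $\Lambda(u^t)=L_{j+t}$. Put

$$e_{N,i}(u)=\binom Niu^i(1-u)^{N-i},\qquad H_\alpha(L)=\sum_{i=0}^{N}|\Lambda(e_{N,i})|,\qquad N=\alpha-j.$$

**Lemma 7.** *(i) $H_\alpha(L)$ is nondecreasing in $\alpha$, and, with $C=C(j,b)$,*

$$C^{-1}I_{\alpha,j}(\mathscr B_\alpha^{-1}L)\le H_\alpha(L)\le CI_{\alpha,j}(\mathscr B_\alpha^{-1}L)+|L_j|.$$

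*(ii) If $H_\alpha(L)\le M\alpha^q$ for all $\alpha>j$, where $q\ge0$, then $L$ is interpolated on a right half-plane by a holomorphic function of polynomial growth. The half-plane and the bound depend only on $j,q,M,b$.*

*(iii) Suppose that $L$ is interpolated on $\{\Re s>\sigma_0\}$ by a holomorphic $U$ with $|U(s)|\le M|s|^{l-2}$, where $l\ge0$ is an integer. If $cj>\sigma_0>0$, then $H_\alpha(L)\le C\alpha^l$, with $C$ depending only on $j,l,M,\sigma_0,b$.*

**Proof of Lemma 7.** (i) Monotonicity follows from

$$(N+1)e_{N,i}=(N+1-i)e_{N+1,i}+(i+1)e_{N+1,i+1}.$$

For $j\le k<\alpha$, the set where $[\alpha b^{-x}]=k$ has length of order $1/k$. On it,

$$b^{-jx}\asymp(k/\alpha)^j\asymp\binom{\alpha-j}{k-j}\Big/\binom\alpha k.$$

By (2), its contribution to $I_{\alpha,j}(\mathscr B_\alpha^{-1}L)$ is therefore comparable to $|\Lambda(e_{N,k-j})|$. The remaining term of $H_\alpha(L)$ is controlled by $\sum_i\Lambda(e_{N,i})=L_j$.

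(ii) The Bernstein operator $\mathsf B_N$ satisfies $|\Lambda(\mathsf B_NP)|\le H_{N+j}(L)\|P\|_\infty$. It preserves the polynomials of degree at most $l$. For these, Markov's inequality gives

$$\|\mathsf B_NP-P\|_\infty\le\frac{\|P''\|_\infty}{8N}\le\frac{l^4}{2N}\|P\|_\infty.$$

With $N=l^4$, its inverse on this space has norm at most $2$. So $|\Lambda(P)|\le Cl^{4q}\|P\|_\infty$.

Write a polynomial as the telescoping sum of its best approximations of degrees $1,2,4,\dots$. Jackson's theorem then shows that $\Lambda$ is bounded in the norm of $C^\nu[0,1]$, for an integer $\nu>4q$, and so extends to that space. Take $U(s)=\Lambda(u^{s/c-j})$ for $\Re s>c(j+\nu)$. This function is holomorphic and $O(|s|^\nu)$.

(iii) The function $U(s)/s^l$ is the Laplace transform of a function that is $O(e^{\sigma x})$, with $\sigma_0<\sigma<cj$. Since $\sum_ie_{N,i}=1$, its values at the nodes have bounded sums $H_\alpha$. The identity $ue_{N,i}'=ie_{N,i}-(i+1)e_{N,i+1}$, with $e_{N,N+1}=0$, shows that multiplying a sequence by $t$ multiplies $H_\alpha$ by at most $2\alpha$. Apply this $l$ times. □

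**Proof of Theorem 6.** (a)⇒(b). For $h\in\mathcal K(m_1,\delta_0)$, the inversion of the sequence $(\psi_t\mathscr L_h(ct))$ at $x$ equals

$$\int\phi_1h=\int\big(\phi_1-E\phi_1(Y_1)\big)h.$$

Its modulus is at most $\sqrt{v_\alpha(x)}$, because $|h|dy\le G(dy)$. By Lemma 7(i),(ii), the linear link $z\mapsto\psi_tz$ satisfies $S(m_1,p)$ for some $p$. Apply Theorem 1 to this link and differentiate in $w$.

(b)⇒(a). Apply Lemma 7(iii),(i) to $\psi(s)e^{-sy}$. For some $j$ and $l$, the function $x\mapsto\phi_1(y)$ has $I_{\alpha,j}$ at most $C\alpha^l$, uniformly in $y\ge0$. It is a step function with at most $\alpha$ steps, which do not depend on $y$. Since $\sqrt{v_\alpha(x)}\le\sup_y|\phi_1(y)|$, we obtain (a) with $q=l+1$.

(b)⇒(c). Let $\Xi_t$ be the inverse of $\Psi_t$ on $[0,1]$, extended continuously to $\mathbb R$. By (N2), the link $\Xi_t$ satisfies $S(m_0,0)$ at $F$. Theorem 1 gives a holomorphic function $\Theta(s,u)$, bounded by a constant $C_1$ for

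$$\Re s>\sigma_1\ge1,\qquad |u|<r_1(s)=\eta_1|s|^{-m_0}/\Re s,$$

such that $\Theta(s,0)=0$ and, for real $u$,

$$\Psi_t\big(\mathscr L_G(ct)+\Theta(ct,u)\big)=\mathscr L_F(ct)+u.\tag{16}$$

Here $\eta_1$ is taken so small that, by Lemma 2(iii) and (N2), the right side belongs to $\Psi_t([0,1])$.

Put $\chi(s)=\partial_u\Theta(s,0)$. Differentiating (16) gives $\psi\chi=1$ at the nodes, and hence on a half-plane. After increasing $\sigma_1$ we have $|\chi(s)|\ge c_1|s|^{-\kappa}$. With $m$ as in the statement, put

$$\varrho(s)=\theta\,\frac{|s|^{\kappa-m}}{\Re s}\le\theta\,\eta_1^{-2}|s|^{-\kappa}r_1(s)^2.$$

For a small fixed $\theta>0$ we have $\varrho\le r_1/2$. On the circle $|u|=\varrho$ we then also have

$$|\Theta(s,u)-\chi(s)u|\le2C_1\varrho^2/r_1^2\le|\chi(s)|\varrho/2.$$

By Rouché's theorem, whenever $|w|<\frac12c_1\theta|s|^{-m}/\Re s$, the equation $\Theta(s,u)=w$ has exactly one root $u=\Phi(s,w)$ in $|u|<\varrho(s)$. The root is simple, so $\Phi$ is holomorphic, and $|\Phi|\le\theta|s|^{\kappa-m}$. If $s$ is a node and $w$ is real, the root is real by uniqueness, and (16) becomes (4). Theorem 1 now gives $S(m,\kappa-m)$.

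(c)⇒(b). Take $\psi=\partial_w\Phi(\cdot,0)$ in Theorem 1.

For the last two implications put $L^h_t=\Psi_t(\mathscr L_{G+h}(ct))$. By the law of large numbers,

$$H_\alpha(\tilde{\mathscr L})\to H_\alpha(L^h)\quad\text{in probability under }G+h,\text{ for each fixed }\alpha.\tag{17}$$

(c)⇒(d). Take an integer $m'\ge\max(m,m_1,m+p+2)$ and a small $\delta$. For $h\in\mathcal K(m',\delta)$, Theorem 1 and Lemma 2(i) give

$$|\Phi(s,\mathscr L_h(s))|\le C|s|^p|\mathscr L_h(s)|/r(s)\le C|s|^{-2}.$$

The sums $H_\alpha$ of the sequence $(\mathscr L_F(ct))$ are at most $1$. So Lemma 7(iii) gives, for large $j$, $H_\alpha(L^h)\le C$ uniformly in $h$ and $\alpha$. By (17), if $\alpha_n\to\infty$ slowly enough, then $H_{\alpha_n}(\tilde{\mathscr L})\le C+1$ with probability tending to one. Lemma 7(i) gives (d).

(d)⇒(c). Put $M'=CM+\max_{[0,1]}|\Psi_j|$. By Lemma 7(i), for each fixed $\alpha$ the probability of $\{H_\alpha(\tilde{\mathscr L})\le M'\}$ does not tend to zero. By (17), $H_\alpha(L^h)\le M'$ for all $\alpha$ and $h$. Lemma 7(ii) gives (c). □

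## 6. Examples

In concrete models Theorem 1 makes the condition easy to check, usually with a smaller $m$ than Theorem 6 provides. Below, $s=ct$.

**Random sums.** Let $Y$ be the sum of a random number of independent copies of $X$. Let the count be independent of the summands, with generating function $P$ and $P'(0)>0$. The link is the local inverse of $P$, which is holomorphic near $P(0)$. Since $\mathscr L_G(s)\to P(0)$ uniformly as $\Re s\to\infty$, condition $S(0,0)$ holds, and $\psi_\infty=1/P'(0)$. For a Poisson count with unknown mean, add the component $(W_2,Y_2)=(1\{Y=0\},0)$. The link is $1-\ln z_1/\ln z_2$, and again $S(0,0)$ holds.

For an interior point, take $P(z)=qz/(1-(1-q)z)$ with $0<q<1$, and $f(x)=(1+x)^{-2}$. Let $\nu$ be the signed measure with transform $(1-(1-q)\mathscr L_F)/q$. Then

$$f_h=f+q\sum_{j\ge1}(q-1)^{j-1}\nu^{*(j+1)}*h^{*j}.$$

Since $f*f\le Cf$, we have $|f_h-f|\le C\delta f$ for $h\in\mathcal K(0,\delta)$ and small $\delta$. Also $\int f_h=1$. So $G$ is an interior point of order $0$, and both parts of Theorem 4 apply with $\kappa=0$ for $\beta>\frac12$.

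**The M/G/1 queue.** Let $Y$ be the stationary workload of a stable queue with known arrival rate $\lambda_0$, and let $f$ be the service time density. With the same second component, the Pollaczek–Khinchine formula gives

$$\Psi_t(z_1,z_2)=1+\frac s{\lambda_0}\Big(\frac{z_2}{z_1}-1\Big).$$

As $z_1\to P(Y=0)>0$ uniformly when $\Re s\to\infty$, condition $S(0,1)$ holds. From independent observations of $Y$, the estimate (11) has the rate $n^{-\beta/(2\beta+3)}$ for every $\beta>0$.

**Ratios.** In length-biased sampling with $EY^{-2}<\infty$, take the components $(1/Y,Y)$ and $(1/Y,0)$. The link $z_1/z_2$ satisfies $S(0,0)$.

The same link describes deconvolution with an auxiliary sample of positive errors. Suppose that the error density is absolutely continuous on $\mathbb R_+$, has an integrable derivative, and is positive at $0$. Then $|z_2|\ge c_1/|s|$ on a half-plane, and $S(1,0)$ holds.

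**A model that fails the condition.** For additive positive stable errors of index $1/2$ the link is $ze^{\sqrt s}$. Each $\tilde{\mathscr L}_t$ is unbiased and $\sqrt n$-consistent. But the derivative of the link grows faster than any power of $t$, so no condition $S(m,p)$ holds.

## 7. Conclusion

The proposal of [1] fails for general $\sqrt n$-consistent inputs. It is correct, with polynomial rates, for every continuous link satisfying $S(m,p)$, and in particular at every interior point of a one-sample model. The reason is that such a link must be holomorphic. This makes the nonlinear remainder cancel against the exponentially large coefficients. Under (N1)–(N3), the variance of the linearized estimate decides whether the condition holds.

The results concern relations of the form (1). Right censoring with an unknown censoring law, and equations in which the argument of the transform depends on the unknown distribution, are not of this form. The tuning of (11) uses $\beta$ and the constants in $S(m,p)$. The cancellation also presupposes accurate arithmetic: evaluating (2) requires a number of digits proportional to $\alpha$. When the conditions of Theorem 6 fail, we make no claim about estimates of other types.
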